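# Distribution Mismatch Is Typical, and Two Batches of Optimal Paths Remove It: A Smoothed Analysis for Controllable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback controllers fitted to open-loop optimal paths often perform badly despite a small test error. Progressive Optimal Path Sampling (POPS) counters this by restarting the solver on a temporal grid, but its published analysis covers one scalar linear-quadratic problem. We treat every unconstrained discrete-time problem that is smooth, has bounded optimal paths, and is uniformly controllable in one stage, after an independent random linear term of size $\sigma$ is added to each stage cost. The solver is assumed to return global optima. We assume no convexity, stability or uniqueness, and no continuity of the optimal feedback. We prove three results, none of which suffers from the curse of dimensionality. First, in dimension $d$, the expected norm of the linearized optimal closed-loop flow decays exponentially, at a rate at least proportional to $\sigma/d$. Second, for most perturbations and every sufficiently coarse grid, some smooth modification of the optimal feedback has an inverse-polynomial excess cost from most initial states, although its error on their POPS data is exponentially small. Third, for most perturbations, two batches of solves remove this amplification. If an arbitrary network has error $\varepsilon$ on the new data, and $\varepsilon$ is below an inverse-polynomial threshold, then from most initial states its local average has excess cost $O(\varepsilon)$. The implied constant does not depend on the horizon, the dimension or $\sigma$.

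**Keywords:** closed-loop optimal control, distribution mismatch, smoothed analysis, supervised learning.

## 1 Introduction

An open-loop optimal control serves one initial state, while a closed-loop optimal control serves all of them. The first can often be computed in high dimension, where grid methods for the second are out of reach. This suggests solving many open-loop problems and fitting a neural network to the resulting state-control pairs [1, 2].

The fitted controller can fail even when its test error is small. Zhang, Long, Hu, E and Han [1] attribute the failure to *distribution mismatch*: the controller drifts into states that the optimal paths never visit. Their POPS method restarts the solver from the learner's states at $K$ grid times and retrains after each restart. They analyze it on a scalar linear-quadratic example, and list the nonlinear theory, the choice of grid, and multi-modal optimal policies as future work.

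Two questions lie behind this program. Is the mismatch a feature of a few difficult problems, or of optimal control in general? And how many rounds of solving and training does it take to remove it? Imitation learning theory does not settle either question. Its negative results concern specially built instances [3], and its main positive results for continuous control assume a smooth, stable expert [4, 5]. An optimal feedback can be discontinuous, and its closed loop can be chaotic.

We answer both questions in the sense of smoothed analysis [6]. We take an arbitrary problem that is smooth and controllable and has bounded optimal paths (Assumption 1), and add a random linear term of size $\sigma$ to each of its $T$ stage costs. Let $d$ be the combined dimension of state and control. Under this assumption, our contributions are as follows.

- **Optimality gives stability at an explicit rate.** The linearized optimal closed loop contracts in expectation at rate $c\sigma/d$, for every horizon (Theorem 1).
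- **Distribution mismatch is typical.** Within a time polynomial in $d/\sigma$ and $\log T$, most optimal paths condense onto finitely many separated paths. They then carry almost no information about the feedback gain. As a result, from most initial states, the excess cost of a controller can exceed its error on the POPS data by a factor exponential in $T/K$, up to factors polynomial in $d/\sigma$ and $\log T$ in the exponent (Theorem 2).
- **Two batches and one training suffice.** We restart each optimal path once, at a random time and from a slightly displaced state. Below an inverse-polynomial threshold, the error on these data bounds the excess cost of the locally averaged network up to a constant, from most initial states (Theorem 3). No regularity of the network is needed.

## 2 Preliminary

### 2.1 Open-loop and Closed-loop Optimal Control

We consider the system
$$x_{t+1}=f_t(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad 0\le t<T,$$
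with $T\ge2$, running costs $L_t$ and terminal cost $M$. All these functions are continuous. The initial state has law $\mu_0$ on a Borel set $X$. Write $z_t=(u_t,x_{t+1})\in\mathbb R^d$, where $d=m+n$.

Fix $0<\sigma\le1$. Let $\xi_0,\dots,\xi_{T-1}$ be independent and uniform on the ball of radius $\sigma$ in $\mathbb R^d$, and set
$$L_t^\xi(x,u)=L_t(x,u)+\xi_t\cdot(u,f_t(x,u)).$$
The perturbation $\xi$ is drawn once, and the resulting problem is deterministic. A path that starts from $x$ at time $s$ has cost
$$J=\sum_{t=s}^{T-1}L_t^\xi(x_t,u_t)+M(x_T),$$
and $V_s(x)$ is the infimum of this cost.

The open-loop solver returns a globally optimal path. We let $\pi_t^*(x)$ be the first control of an optimal path from $(t,x)$, with ties broken by any Borel rule, and take the solver's paths to follow $\pi^*$.

**Assumption 1.** There are constants $R_0\ge0$, $R\ge R_0+1$ and $\Lambda\ge1$ with the following properties.

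- **(A1) Bounded optimal paths.** For every $\xi$ with all $|\xi_t|\le\sigma$, every $s$, and every $|x|\le R_0+1$, an optimal path from $(s,x)$ exists, and all such paths satisfy $|z_t|\le R$. Optimal paths from $(0,x_0)$ with $x_0\in X$ satisfy $|x_t|\le R_0$ for $0\le t\le T$.
- **(A2) Smoothness.** On $\{|x|\le2R,\ |u|\le2R\}$, the functions $f_t,L_t,M$ are $C^3$, and their derivatives of orders one to three have operator norm at most $\Lambda$.
- **(A3) Controllability.** On the same set, $\partial_uf_t\,(\partial_uf_t)^\top\succeq\Lambda^{-2}I$.

Condition (A3) does not require a fully actuated plant. A stage may consist of several sampling steps, with $u_t$ listing all their inputs. Then (A3) says that the linearization is controllable over one stage, and the feedback is updated once per stage.

Throughout, $c$ and $C$ are positive constants that depend only on $R$ and $\Lambda$. They do not depend on $T$, $d$ or $\sigma$.

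### 2.2 Supervised Learning from Optimal Paths

For a controller $\hat\pi$, let $\operatorname{gap}(\hat\pi;x_0)$ be the cost of its path $(\hat x_t)$ from $x_0$ minus $V_0(x_0)$. Given a grid $0=t_0<\dots<t_K=T$, let $(x^i_t)$ be the solver's path from $(t_i,\hat x_{t_i})$. The error of $\hat\pi$ on the POPS data from $x_0$ is
$$\mathcal E_{\rm grid}(\hat\pi;x_0)=\sum_{i=0}^{K-1}\ \sum_{t=t_i}^{t_{i+1}-1}\big|\hat\pi_t(x^i_t)-\pi^*_t(x^i_t)\big|^2 .$$
POPS minimizes the sample mean of this quantity, one interval at a time, when it uses a separate model on each interval. The case $K=1$ is vanilla supervised learning.

## 3 Proposed Method: Random Restart Sampling

We replace the grid by one random restart per path. Below, $U$ is uniform on the unit ball of $\mathbb R^n$.

> **Algorithm 1. Random restart sampling**
>
> 1. **Input:** initial law $\mu_0$, radius $r$, sample size $N$.
> 2. **First batch.** Draw $N$ initial states and compute their optimal paths $(x_t^*,u_t^*)$.
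> 3. **Second batch.** For each path, draw $U$ and a uniform time $t\in\{1,\dots,T-1\}$. Solve from $(t,\tilde x)$, where $\tilde x=x_t^*+(1+1/n)rU$, and record the first control $\tilde u$.
> 4. **Training.** Fit $\hat\pi$ by minimizing the sample mean of $|\hat\pi_0(x_0)-u_0^*|^2+(T-1)|\hat\pi_t(\tilde x)-\tilde u|^2$.
> 5. **Output:** $\bar\pi_0=\hat\pi_0$, and $\bar\pi_t(x)=\mathbb E\,\hat\pi_t(x+rU)$ for $t\ge1$.

Neither batch depends on a trained network. Given $x_0$, the expected loss in step 4 is
$$\mathcal E_r(\hat\pi;x_0)=|\hat\pi_0(x_0)-u_0^*|^2+\sum_{t=1}^{T-1}\mathbb E\,\big|(\hat\pi_t-\pi^*_t)\big(x_t^*+(1+1/n)rU\big)\big|^2 .$$

## 4 Related Work

**Sampling for the supervised-learning-based approach.** POPS [1] adapts ideas from DAgger [7] to a solver that returns whole paths. Hu et al. [8] choose the restart time separately for each path, and still alternate solving and training. Supplying local information around optimal paths is an established idea. It appears in guided policy search [9], in noise injection [10], and in regression on Riccati data [11]. Algorithm 1 belongs to this family, and our contribution is its guarantee.

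**Compounding error in continuous control.** Simchowitz, Pfrommer and Jadbabaie [3] construct instances with exponential compounding error, and show that well-spread demonstrations of a smooth stabilizing expert avoid it. Theorem 2 shows that, over long horizons, optimal demonstrations are typically far from well spread. It concerns what a small error can certify on a typical problem, whereas [3] gives minimax lower bounds on particular problems. Derivative matching [4] and noise injection [5] prevent compounding when the expert is smooth and its closed loop is incrementally stable. Theorem 3 uses the same local mechanism, but the properties of the expert are now proved rather than assumed.

**Stability of optimal paths.** Classical exponential turnpike theorems assume a nondegenerate optimal steady state [12]. For randomly forced mechanical Lagrangians on the torus, hyperbolicity of minimizers was proved by E, Khanin, Mazel and Sinai [13] in dimension one, and by Khanin and Zhang [14] in all dimensions. See [15] for exponential convergence and [16] for the real line. These are the closest precedents for Theorem 1, and the principle that random costs make minimizers hyperbolic is theirs. The multidimensional statements give a positive exponent without a lower bound in terms of the noise or the dimension. Our application needs such a bound, for general time-dependent dynamics.

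**Techniques.** Lemma 2 is a quantitative form of Jensen's lemma [17, Lemma A.3]. It is related to the isolation lemma [18] and to a quadratic growth estimate in [14]. The determinant argument in Appendix A.4 is inspired by the Thouless formula and the Minami estimate for random Schrödinger operators [19]. The random choice of centers in Appendix B.1 is in the spirit of [20].

## 5 Theoretical Analysis

Assumption 1 is in force throughout. Fix $\delta\in(0,1/2)$ and put
$$\gamma=\frac{c_0\sigma}{d},\qquad \Pi=C_0\Big(\frac{T}{\gamma^2\delta^2}\Big)^7,$$
where $c_0\le1/16$ and $C_0$ depend only on $R$ and $\Lambda$.

Given $\xi$, we call $x_0\in X$ *regular* if its optimal path $(x_t^*,u_t^*)$ is unique and has the following three properties.

- **(R1)** For every path from $(0,x_0)$ and every $t$ with $|z_t|\le2R$,
$$|z_t-z_t^*|^2\le\Pi\,\big(J-V_0(x_0)\big).$$
- **(R2)** For $1\le t<T$ there is a matrix $\Theta_t$ with $\|\Theta_t\|\le\Pi$ such that
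$$|\pi_t^*(x_t^*+y)-u_t^*-\Theta_ty|\le\Pi|y|^2\quad\text{whenever }|y|\le1/\Pi.$$
- **(R3)** For $s\ge1$ and $|y|\le1/\Pi$, every optimal path from $(s,x_s^*+y)$ satisfies
$$|x_t-x_t^*|\le\Pi\, e^{-\gamma(t-s)/2}|y|\quad\text{for } t\ge s.$$

**Theorem 1.**

1. **Stability.** Fix $x_0\in X$. Almost surely its optimal path is unique, and $\pi_t^*$ is differentiable at $x_t^*$ for $1\le t<T$. Let $A_t$ be the Jacobian of $x\mapsto f_t(x,\pi^*_t(x))$ at $x_t^*$, and let $\Phi(t,s)=A_{t-1}\cdots A_s$. Then
$$\mathbb E\,\|\Phi(t,s)\|\le\gamma^{-1}e^{-\gamma(t-s)},\qquad 1\le s\le t\le T .$$
2. **Regularity.** With probability at least $1-\delta$ over $\xi$, there is a Borel set $X_\xi$ of regular initial states with $\mu_0(X_\xi)\ge1-\delta$.

We call $\xi$ *typical* if the conclusion of part 2 holds. The optimal feedback may still have jumps, but most optimal paths do not pass through them after time zero.

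**Comparison results.** The next two theorems are deterministic statements about a typical $\xi$.

**Theorem 2 (vanilla sampling and POPS).** Let $\xi$ be typical, and take any grid with $K$ intervals. Put
$$k=\Big\lceil\frac{n\log(5R\Pi)}{\delta}\Big\rceil,\qquad \ell=\Big\lfloor\frac{T}{3kK}\Big\rfloor,$$
and suppose that $\gamma\ell\ge6\log\Pi$. Then there is a set $X'\subset X_\xi$ with $\mu_0(X')\ge1-2\delta$ for which the following hold.

1. **Distribution.** There are a window $[\tau,\tau+\ell]$ inside one grid interval and finitely many optimal paths that are more than $1/(2\Pi)$ apart at each time of the window. The optimal path from every $x_0\in X'$ stays within $e^{-\gamma\ell/2}$ of one of them throughout the window.
2. **Performance.** There is a controller $\hat\pi$ such that each $\hat\pi_t-\pi_t^*$ is $C^\infty$, with first and second derivatives bounded by $\Pi^4$, and for every $x_0\in X'$,
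$$\mathcal E_{\rm grid}(\hat\pi;x_0)\le\Pi^4e^{-\gamma\ell},\qquad \operatorname{gap}(\hat\pi;x_0)\ge\Pi^{-6}.$$

To keep the ratio of gap to error polynomial in $\Pi$, a grid must therefore have
$$K=\Omega\Big(\frac{\gamma\delta\,T}{n\log^2\Pi}\Big)$$
intervals, wherever its points are placed. This agrees with the choice $K=T$ in the linear-quadratic analysis of [1].

The theorem bounds the error path by path on $X'$. It bounds the mean error once $\mu_0$ is conditioned on $X'$, which changes $\mu_0$ by at most $2\delta$ in total variation. It does not assert that a given training procedure finds $\hat\pi$.

**Theorem 3 (random restarts).** Let $x_0$ be regular, let $0<\varepsilon\le\Pi^{-7}$, and take $r=\Pi\sqrt\varepsilon$. For every locally bounded Borel controller $\hat\pi$,
$$\mathcal E_r(\hat\pi;x_0)\le\varepsilon\quad\Longrightarrow\quad \operatorname{gap}(\bar\pi;x_0)\le C\varepsilon .$$
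Suppose also that $\varepsilon\le\Pi^{-13}$, and that for each $t$ either $\hat\pi_t$ or $\hat\pi_t-\pi_t^*$ has second derivative bounded by $\Pi^4$. Then the same conclusion holds for $\hat\pi$ itself, without averaging.

The second statement covers the class of controllers in Theorem 2. The difference between the two theorems is thus due to the sampling method.

**Number of solves.** Let $\xi$ be typical. If the $\mu_0$-mean of $\mathcal E_r$ is at most $\delta\varepsilon$, Markov's inequality gives a gap of at most $C\varepsilon$ from a fraction $1-2\delta$ of initial states. Suppose that step 4 minimizes over a finite class $\mathcal F$ of controllers bounded by $R$, one of which has mean error at most $\delta\varepsilon/2$. Each sample loss is at most $4R^2T$. By Hoeffding's inequality,
$$N\ge C\,\big(T/(\delta\varepsilon)\big)^2\log(|\mathcal F|/\delta)$$
samples give mean error at most $\delta\varepsilon$ with probability at least $1-\delta$.

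**The unperturbed problem.** The perturbation can also be added deliberately. The path in Theorem 3 satisfies $|z_t|\le2R$, and the optimal path for $\xi=0$ satisfies $|z_t|\le R$. Hence the excess cost in the original problem is at most $C\varepsilon+3\sigma RT$. Taking $\sigma$ small compared with $1/T$ gives a guarantee with polynomial thresholds for every problem that satisfies Assumption 1. The function to be learned is then the perturbed feedback.

## 6 Two Examples

### 6.1 Arbitrary Bounded Dynamics

Let $f_t=g_t(x)+u$ and $L_t=\frac12|u|^2+W_t(x)$. Suppose that $X$ is bounded, and that $g_t,W_t,M$ and their first three derivatives are uniformly bounded. Conditions (A2) and (A3) are clear, and optimal paths exist by coercivity.

To check (A1), let $a=|u_t|$ be the largest control norm on an optimal path. Replace $u_t$ by zero and, if $t<T-1$, adjust $u_{t+1}$ so that $x_{t+2}$ is unchanged. The adjustment has norm at most $2\sup|g_{t+1}|$. The cost changes by at most $-a^2/2+O(a+1)$, so $a=O(1)$, uniformly in $T$ and in the starting state.

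When $W_t=M=0$ and there is no perturbation, the optimal closed loop is $g_t$ itself, which may be chaotic. Already $g_t(x)=\sin2x$ and $x_0=0$ give $\Phi(t,s)=2^{t-s}$. So Theorem 1 needs the perturbation.

### 6.2 A Weakly Penalized Integrator

Let $n=m=1$, $f_t=x+u$, $L_t=\frac12u^2+\frac\sigma2(x+u)^2$, $M=0$ and $X=[-1,1]$. If $|x_j|$ is maximal along an optimal path at an index $j>s$, stationarity in $x_j$ gives $\sigma|x_j|\le3\sigma$. Hence Assumption 1 holds with absolute constants.

The Riccati recursion reads
$$P_T=0,\qquad A_t=\frac1{1+\sigma+P_{t+1}},\qquad P_t=1-A_t .$$
By induction $0\le P_t\le\sqrt\sigma$, so $\Phi(t,s)\ge e^{-2\sqrt\sigma(t-s)}$. The rate in Theorem 1 must therefore vanish at least as fast as $\sqrt\sigma$.

## 7 Conclusion and Future Work

Under Assumption 1, a small random perturbation of the cost makes the optimal closed loop contract at a rate polynomial in the noise and the dimension. The contraction causes distribution mismatch, because it condenses the training data. It also makes the mismatch easy to repair, because only a thin tube around each optimal path has to be learned.

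Several questions remain open. The best exponent of $\sigma$ in the rate lies between $1/2$ and $1$, and we have not determined it. The powers of $\Pi$ are not optimized and are too large to guide the choice of $r$ in practice. We do not cover hard constraints, time-independent perturbations, or solvers that return only local optima. Finally, our theorems convert a regression error into control performance. They do not say how large a network must be to reach that error.

## Appendix A. Proof of Theorem 1

In all three appendices, $C_0$ is chosen last, and the other constants do not depend on it. We write $B^+$ for the right pseudoinverse. By (A3), $\|(\partial_uf_t)^+\|\le\Lambda$.

### A.1 Local Estimates

**Lemma 1.** Let $(x_t,u_t)$ be an optimal path from $(s,x)$ with $|x|\le R_0+1$, and let $s\le t<T$.

(a) There are costates with $|p_t|\le C$ and $p_T=\nabla M(x_T)$ such that $H_t=L_t^\xi+p_{t+1}\cdot f_t$ satisfies $\nabla H_t(x_t,u_t)=(p_t,0)$.

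(b) If $|y|,|y'|\le c$, there is $v$ with $f_t(x_t+y,u_t+v)=x_{t+1}+y'$ and $|v|\le C(|y|+|y'|)$.

(c) If $|v|\le c$, then
$$L_t^\xi(x_t,u_t+v)+V_{t+1}\big(f_t(x_t,u_t+v)\big)-V_t(x_t)\le C|v|^2 .$$

*Proof.* (a) These are the first-order optimality conditions. The equation $\nabla_uH_t=0$ and (A3) bound $p_{t+1}$, and then $p_t=\nabla_xH_t$ is bounded too.

(b) Let $B=\partial_uf_t(x_t,u_t)$. On a ball of radius $c$, the map
$$w\mapsto w+x_{t+1}+y'-f_t(x_t+y,u_t+B^+w)$$
is $\frac12$-Lipschitz. It moves the origin by at most $|y'|+\Lambda|y|$. It therefore has a fixed point with $|w|\le2(|y'|+\Lambda|y|)$. Take $v=B^+w$.

(c) We first show that, for $s\le j\le T$ and $|y|\le c$,
$$V_j(x_j+y)\le V_j(x_j)+p_j\cdot y+C|y|^2 .\tag{1}$$
For $j=T$ this is Taylor's formula. For $j<T$, use (b) to steer from $x_j+y$ to $x_{j+1}$ with a control $u_j+v'$. The next state is unchanged, so the cost changes by
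$$H_j(x_j+y,u_j+v')-H_j(x_j,u_j)\le p_j\cdot y+C|y|^2 .$$
This proves (1). By (1) at $j=t+1$, the left side of (c) is at most $H_t(x_t,u_t+v)-H_t(x_t,u_t)+C|v|^2$. Since $\nabla_uH_t=0$, the claim follows. ∎

### A.2 Isolation of the Optimal Path

Fix $x_0\in X$. Let $G_t$ be the infimum of the numbers $a$ for which some point $\hat z$ satisfies
$$|z_t-\hat z|^2\le a\,\big(J-V_0(x_0)\big)\tag{2}$$
for all paths from $x_0$ with $|z_t|\le2R$. If $G_t<\infty$, every optimal path has $z_t=\hat z$.

**Lemma 2.** For all $a>0$, we have $\mathbb P(G_t>a)\le4Rd/(\sigma a)$.

*Proof.* Put $\kappa=1/a$. We may assume $4\kappa R<\sigma$. Condition on all $\xi_j$ with $j\ne t$. On the ball $|z|\le2R$, let $\psi$ be the lower semicontinuous envelope of
$$z\mapsto\inf\{J-\xi_t\cdot z_t:\ z_t=z\}.$$
This function does not depend on $\xi_t$. By (A1), $\min_z(\psi(z)+\xi_t\cdot z)=V_0(x_0)$ whenever $|\xi_t|\le\sigma$.

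For $|y|\le\sigma-4\kappa R$, let $\hat z$ be any minimizer of $\psi(z)-\kappa|z|^2+y\cdot z$, and set $\zeta=y-2\kappa\hat z$. Then $|\zeta|\le\sigma$. Completing the square gives
$$\psi(z)+\zeta\cdot z\ge\psi(\hat z)+\zeta\cdot\hat z+\kappa|z-\hat z|^2 .$$
So (2) holds when $\xi_t=\zeta$. Let $\mathcal A$ be the set of all $\zeta$ obtained in this way. It is compact.

Consider two triples $(y,\hat z,\zeta)$ and $(y',\hat z',\zeta')$. Minimality gives $(y-y')\cdot(\hat z-\hat z')\le0$, and hence $|y-y'|\le|\zeta-\zeta'|$. Thus $\zeta\mapsto y$ is a 1-Lipschitz map from $\mathcal A$ onto the ball of radius $\sigma-4\kappa R$. Such a map cannot increase volume, so
$$\mathbb P(\xi_t\in\mathcal A)\ge(1-4\kappa R/\sigma)^d\ge1-4\kappa Rd/\sigma.\qquad∎$$

Almost surely all $G_t$ are finite, so the optimal path is unique. We work on this event from now on.

### A.3 The Second Variation

All derivatives below are taken along the optimal path. Put $F_t=\partial_xf_t$ and $B_t=\partial_uf_t$. For a control variation $v=(v_t)$, let $y_0=0$ and $y_{t+1}=F_ty_t+B_tv_t$. The Hessian $\mathcal H$ of $J$ in the controls satisfies
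$$v^\top\mathcal Hv=\sum_{t<T}\nabla^2H_t[(y_t,v_t),(y_t,v_t)]+y_T^\top\nabla^2M\,y_T .$$
By (2), $v^\top\mathcal Hv\ge2|v_t|^2/G_t$ for each $t$. In particular $\mathcal H\succ0$.

Starting from $P_T=\nabla^2M$, define backward in time
$$Q_t=\partial_{uu}H_t+B_t^\top P_{t+1}B_t,\qquad S_t=\partial_{ux}H_t+B_t^\top P_{t+1}F_t,\qquad \Theta_t=-Q_t^{-1}S_t,$$
$$P_t=\partial_{xx}H_t+F_t^\top P_{t+1}F_t+S_t^\top\Theta_t,\qquad A_t=F_t+B_t\Theta_t .$$
Write $w_t=v_t-\Theta_ty_t$. To see that the recursion is well defined, suppose that $Q_j\succ0$ for $j>t$. Completing squares, the terms of $v^\top\mathcal Hv$ from time $t+1$ onward sum to
$$y_{t+1}^\top P_{t+1}y_{t+1}+\sum_{j>t}w_j^\top Q_jw_j .$$
Choosing $v_j=0$ for $j<t$ and $w_j=0$ for $j>t$ gives $Q_t\succeq(2/G_t)I$. At the end of the induction,
$$v^\top\mathcal Hv=\sum_tw_t^\top Q_tw_t,\qquad y_{t+1}=A_ty_t+B_tw_t .\tag{3}$$

Next, $y^\top P_ty$ is the minimum over $v_t$ of
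$$\nabla^2H_t[(y,v_t),(y,v_t)]+(F_ty+B_tv_t)^\top P_{t+1}(F_ty+B_tv_t).$$
The choice $v_t=-B_t^+F_ty$ gives $P_t\preceq CI$ for all $t$, and hence $Q_t\preceq CI$. Testing $Q_t\succ0$ on $B_t^+y$ gives $P_{t+1}\succeq-CI$. Therefore
$$\|P_{t+1}\|\le C,\qquad\|Q_t^{-1}\|+\|\Theta_t\|\le CG_t,\qquad B_tQ_t^{-1}B_t^\top\succeq b^2I,\tag{4}$$
where $b\in(0,1]$ depends only on $R$ and $\Lambda$. We set
$$\gamma=\frac{b^2\sigma}{16Rd}.$$
For now, $\Phi$ denotes the product of these matrices $A_t$. Appendix A.5 identifies them with the Jacobians in Theorem 1.

### A.4 Exponential Decay

We bound one determinant from above by a volume argument, and from below in terms of $\|\Phi(t,s)\|$.

Let $\Omega$ be the set of $\xi$, interior to their range, for which the optimal path is unique and $\mathcal H\succ0$. It has full measure. By compactness in (A1), the optimal controls for $\xi'$ converge to those for $\xi$ as $\xi'\to\xi\in\Omega$. The implicit function theorem then shows that $\Omega$ is open and that $z^*=(z_j^*)$ is $C^1$ on it, with
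$$\frac{\partial z^*}{\partial\xi}=-\Sigma,\qquad\Sigma=Z\mathcal H^{-1}Z^\top,\qquad Z=\frac{\partial z}{\partial u}.$$
By (3), $\Sigma$ is the covariance matrix of $(v_j,y_{j+1})_j$ when the $w_j$ are independent with laws $\mathcal N(0,Q_j^{-1})$.

Fix $1\le s<t\le T$; the case $s=t$ is trivial. Let $\mathcal I=\{s-1,\dots,t-1\}$, and let $\Sigma_{\mathcal I}$ be the corresponding diagonal block of $\Sigma$. Put
$$\beta=16\gamma^2,\qquad\alpha=\beta/b^2,\qquad D=\det(I+\alpha\Sigma_{\mathcal I}).$$

**Upper bound.** Condition on the $\xi_j$ with $j\notin\mathcal I$. Comparing the optimal paths for two values of $\xi_{\mathcal I}$ gives
$$(\xi_{\mathcal I}-\xi'_{\mathcal I})\cdot\big(z^*_{\mathcal I}(\xi)-z^*_{\mathcal I}(\xi')\big)\le0 .$$
Hence the map $\xi_{\mathcal I}\mapsto\xi_{\mathcal I}-\alpha z^*_{\mathcal I}$ is injective. Its Jacobian determinant is $D$, and its image lies in a product of balls of radius $\sigma+\alpha R$. Since $\alpha Rd/\sigma=\gamma$, a change of variables gives
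$$\mathbb E\,D\le(1+\alpha R/\sigma)^{d(t-s+1)}\le e^{\gamma(t-s+1)} .\tag{5}$$

**Lower bound.** Fix $\xi$ with $\Phi(t,s)\ne0$. Choose a unit vector $\eta_s$ that attains $\|\Phi(t,s)\|$. Define unit vectors $\eta_j$ and numbers $a_j>0$ by $A_j\eta_j=a_j\eta_{j+1}$. Then $\|\Phi(t,s)\|=\prod_{j=s}^{t-1}a_j$.

By (4), for $s\le j\le t$, the Gaussian vector $B_{j-1}w_{j-1}$ has the law of $bg_j\eta_j$ plus an independent Gaussian vector, where the $g_j$ are independent standard normal variables. The contribution of the $g_j$ to $y_j$ is $bY_j\eta_j$, where
$$Y_s=g_s,\qquad Y_{j+1}=a_jY_j+g_{j+1}.$$
Thus the covariance of $(y_s,\dots,y_t)$ dominates that of $(bY_j\eta_j)_j$. The former is a principal submatrix of $\Sigma_{\mathcal I}$, and the determinant of a matrix $\succeq I$ is at least each of its principal minors. Hence
$$D\ge\det\big(I+\beta\operatorname{Cov}(Y)\big).$$

The right side is the covariance determinant of the observations $O_j=\sqrt\beta\,Y_j+g_j'$, where the $g_j'$ are further independent standard normal variables. Let $\lambda_j=\operatorname{Var}(Y_j\mid O_s,\dots,O_{j-1})$. Gaussian conditioning gives
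$$\lambda_s=1,\qquad\lambda_{j+1}=1+\frac{a_j^2\lambda_j}{1+\beta\lambda_j},\qquad D\ge\prod_{j=s}^t(1+\beta\lambda_j).$$
Solving the recursion for $a_j^2$ and multiplying, we obtain
$$\|\Phi(t,s)\|^2=\Big[\lambda_t\prod_{j=s}^{t-1}(1+\beta\lambda_j)\Big]\Big[\prod_{j=s+1}^t\Big(1-\frac1{\lambda_j}\Big)\Big].$$
The first bracket is at most $D/\beta$. For $\lambda\ge1$, the inequality $\beta\lambda+1/\lambda\ge2\sqrt\beta$ gives
$$(1+2\sqrt\beta)(1-1/\lambda)\le1+2\sqrt\beta-1/\lambda\le1+\beta\lambda .$$
So the second bracket is at most $D(1+2\sqrt\beta)^{-(t-s)}$. Since $\gamma\le1/16$, we have $1+2\sqrt\beta=1+8\gamma\ge e^{4\gamma}$. Therefore
$$\|\Phi(t,s)\|\le\frac{D}{4\gamma}\,e^{-2\gamma(t-s)} .$$
Together with (5), this yields
$$\mathbb E\,\|\Phi(t,s)\|\le\gamma^{-1}e^{-\gamma(t-s)} .\tag{6}$$

### A.5 Regularity

Suppose that a number $\Gamma\ge1/\gamma$ satisfies
$$G_t\le\Gamma\ \text{ for all }t,\qquad\sum_{t\ge s}e^{\gamma(t-s)/2}\|\Phi(t,s)\|\le\Gamma\ \text{ for all }s\ge1 .\tag{7}$$
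We show that (R1)–(R3) hold whenever $\Pi\ge C\Gamma^7$. Property (R1) follows from (2).

**Proof of (R2).** Let $1\le s<T$ and $|y|\le c$. Take any optimal path from $(s,x_s^*+y)$, and denote its differences from the reference path by $\Delta x_t,\Delta u_t,\Delta p_t$. Put $\theta_t=|\Delta x_t|^2+|\Delta u_t|^2$, with $\Delta u_T=0$.

Follow the reference path until time $s-1$, steer to $x_s^*+y$ by Lemma 1(b), and then follow the new path. By Lemma 1(c), the resulting path from $x_0$ has excess cost at most $C|y|^2$. Hence (2) gives
$$\theta_t\le C\Gamma|y|^2,\qquad t\ge s.\tag{8}$$

Subtract the first-order conditions of the two paths. The control component and (A3) give $|\Delta p_{t+1}|\le C\sqrt{\theta_t}$. Taylor's formula then gives
$$\begin{aligned}
\Delta x_{t+1}&=F_t\Delta x_t+B_t\Delta u_t+O(\theta_t),\\
\Delta p_t&=\partial_{xx}H_t\,\Delta x_t+\partial_{xu}H_t\,\Delta u_t+F_t^\top\Delta p_{t+1}+O(\theta_t),\\
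0&=\partial_{ux}H_t\,\Delta x_t+\partial_{uu}H_t\,\Delta u_t+B_t^\top\Delta p_{t+1}+O(\theta_t).
\end{aligned}$$
Set $q_t=\Delta p_t-P_t\Delta x_t$, so that $q_T=O(\theta_T)$. Substitute $\Delta p_{t+1}=P_{t+1}\Delta x_{t+1}+q_{t+1}$ and use (4). The third equation becomes
$$\Delta u_t-\Theta_t\Delta x_t=-Q_t^{-1}\big(B_t^\top q_{t+1}+O(\theta_t)\big).$$
The second becomes
$$q_t=S_t^\top(\Delta u_t-\Theta_t\Delta x_t)+F_t^\top q_{t+1}+O(\theta_t)=A_t^\top q_{t+1}+O(\Gamma\theta_t).$$
By (7) and (8),
$$|q_{s+1}|\le C\Gamma\sum_{j>s}\|\Phi(j,s+1)\|\,\theta_j\le C\Gamma^3|y|^2 .$$
Consequently
$$|\Delta u_s-\Theta_sy|+|\Delta x_{s+1}-A_sy|\le C\Gamma^4|y|^2 .\tag{9}$$
This proves (R2). Almost surely (7) holds for some finite $\Gamma$. So (9) also shows that $\pi_s^*$ is differentiable at $x_s^*$, and that $A_s$ is the closed-loop Jacobian. With (6), this proves part 1 of Theorem 1.

**Proof of (R3).** Let $|y|\le c\Gamma^{-7}$. Assume inductively that $|\Delta x_j|\le2\Gamma e^{-\gamma(j-s)/2}|y|$ for $s\le j<t$. Tails of optimal paths are optimal, so (9) applies at each such $j$. With (7), it gives
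$$\begin{aligned}
|\Delta x_t|&\le\Gamma e^{-\gamma(t-s)/2}|y|+C\Gamma^5\sum_{j=s}^{t-1}e^{-\gamma(t-j-1)/2}|\Delta x_j|^2\\
&\le\Gamma e^{-\gamma(t-s)/2}|y|\,\big(1+C\Gamma^6\gamma^{-1}|y|\big).
\end{aligned}$$
The last factor is at most 2, which closes the induction.

**Probability.** Take $\Gamma=4T/(\gamma\delta)^2$. By (6), each sum in (7) has expectation at most $3/\gamma^2$. By Lemma 2, $\mathbb P(G_t>\Gamma)\le1/(4\gamma\Gamma)$. So for each $x_0$, (7) fails with probability at most $\delta^2$.

Let $X_\xi$ be the set of $x_0$ for which (7) holds. This condition is Borel in $(x_0,\xi)$, because costs are continuous and optimal controls lie in a compact set. Fubini's theorem and Markov's inequality give
$$\mathbb P\big(\mu_0(X_\xi)<1-\delta\big)\le\delta .$$
This proves part 2. ∎

## Appendix B. Proof of Theorem 2

In this appendix, put $\varepsilon=e^{-\gamma\ell/2}$. The hypothesis says that $\varepsilon\le\Pi^{-3}$.

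### B.1 Distribution

Let $\nu$ be $\mu_0$ conditioned on $X_\xi$. For $x\in X_\xi$ and $s\ge1$, let $N_s(x)$ be the set of $x'\in X_\xi$ whose optimal path comes within $1/\Pi$ of that of $x$ at some time in $[1,s]$. Put $w_s(x)=\nu(N_s(x))$. This is nondecreasing in $s$. By (R3),
$$x'\in N_s(x)\ \Longrightarrow\ \text{the two paths are within }\varepsilon\text{ at all times }t\ge s+\ell .\tag{10}$$

The ball of radius $R$ can be partitioned into at most $(5R\Pi)^n$ cells of diameter at most $1/\Pi$. The number $w_s(x)$ is at least the mass of the paths that share a cell with the path of $x$ at time $s$. Hence $\int w_s^{-1}d\nu\le(5R\Pi)^n$, and Jensen's inequality gives
$$0\le\int\log(1/w_s)\,d\nu\le n\log(5R\Pi)\le k\delta .$$

Choose a grid interval with $t_{i+1}-t_i\ge T/K\ge2k\ell+1$. Along the times $t_i+1+2j\ell$, for $0\le j\le k$, the integral above is nonincreasing. So two consecutive times $s$ and $s'=s+2\ell$ satisfy $\int\log(w_{s'}/w_s)\,d\nu\le\delta$. It follows that
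$$\int\frac{w_s}{w_{s'}}\,d\nu\ge1-\delta .\tag{11}$$
Set $\tau=s+\ell$, so that the window is $[\tau,s']$.

Draw an infinite independent sequence from $\nu$. Call a term a *center* if the path of no earlier term comes within $1/(2\Pi)$ of its path during the window. The centers have the required separation, so there are finitely many of them.

Fix $x$ with $w_s(x)>0$, and let $x'$ be the first term that lies in $N_{s'}(x)$. With probability $w_s(x)/w_{s'}(x)$, it lies in $N_s(x)$. In that case its path is within $\varepsilon\le1/(2\Pi)$ of the path of $x$ throughout the window, by (10). Any term whose path comes within $1/(2\Pi)$ of that of $x'$ during the window then belongs to $N_{s'}(x)$, and so cannot precede $x'$. Hence $x'$ is a center.

Let $X'$ be the set of $x\in X_\xi$ whose path stays within $\varepsilon$ of the path of some center throughout the window. By (11), some realization of the sequence has $\nu(X')\ge1-\delta$. For this realization, $\mu_0(X')\ge1-2\delta$.

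### B.2 Performance

Let $(\bar x_t,\bar u_t)$ be the path of a center, with its matrices $F_t$, $B_t$ and $A_t=F_t+B_t\Theta_t$. Fix a unit vector $\eta$, and define
$$h_t(y)=B_t^+\big((2I-A_t)y+4\varepsilon\,\mathbf 1_{t=\tau}\,\eta\big).$$
For $|y|\le\Pi^{-2}$, (R2) shows that the control $\pi_t^*(\bar x_t+y)+h_t(y)$ is within $C(\Pi|y|+\varepsilon\mathbf 1_{t=\tau})$ of $\bar u_t$. By (R2) and Taylor's formula, this control leads to the state $\bar x_{t+1}+y^+$, where
$$\big|y^+-2y-4\varepsilon\mathbf 1_{t=\tau}\eta\big|\le C_1\Pi^2\big(|y|^2+\varepsilon^2\mathbf 1_{t=\tau}\big)\tag{12}$$
for a constant $C_1\ge1$.

Put $\rho=1/(C_1\Pi^2)$. For large $C_0$ we have $\varepsilon\le\rho/200$. Let $j_*$ be the largest integer with $14\cdot2^{j_*}\varepsilon\le\rho$. Then $0\le j_*\le\ell-1$.

Let $\chi$ be a smooth radial cutoff that equals 1 on the unit ball and vanishes outside the ball of radius 2. For $\tau\le t\le\tau+j_*$, set
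$$\hat\pi_t(x)=\pi_t^*(x)+\sum_{\text{centers}}\chi\Big(\frac{x-\bar x_t}{\rho}\Big)h_t(x-\bar x_t).$$
At all other times, set $\hat\pi_t=\pi_t^*$. The summands have disjoint supports. Their first and second derivatives are bounded by $C\Pi^3\le\Pi^4$.

**Error on the data.** Let $x_0\in X'$. Only the chosen grid interval contributes to $\mathcal E_{\rm grid}$. The learner is optimal up to time $\tau$, so the data on this interval lie on the optimal path from $x_0$. This path is within $\varepsilon$ of a center at the modified times, so each error is at most $C\Pi\varepsilon$. Hence
$$\mathcal E_{\rm grid}(\hat\pi;x_0)\le CT\Pi^2\varepsilon^2\le\Pi^4e^{-\gamma\ell}.$$

**Excess cost.** Let $y_t$ be the learner's displacement from that center. Since $|y_\tau|\le\varepsilon$, (12) gives $\varepsilon\le|y_{\tau+1}|\le7\varepsilon$. We claim that
$$\frac12\le\frac{|y_{\tau+1+j}|}{2^j|y_{\tau+1}|}\le2,\qquad0\le j\le j_* .$$
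Suppose that the claim holds for all indices below $j$. Then
$$\sum_{j'<j}|y_{\tau+1+j'}|\le14\cdot2^j\varepsilon\le\rho,$$
so the cutoff equals 1 at those steps. By (12), each step multiplies $|y_t|$ by $2(1+a_t)$, where $|a_t|\le|y_t|/(2\rho)$. Thus $\sum|a_t|\le1/2$ and $\prod(1+a_t)\in[1/2,2]$, which proves the claim.

At the time $t=\tau+1+j_*$, which lies in the window, we obtain $|y_t|\ge\rho/56$. The learner is then at distance at least $\rho/56-\varepsilon\ge\rho/100$ from its own optimal path. Also $|z_{t-1}|\le2R$ and $|\hat x_t|\le R_0+1$, and the learner follows an optimal path from this time on. By (R1),
$$\operatorname{gap}(\hat\pi;x_0)\ge\frac{\rho^2}{10^4\,\Pi}\ge\Pi^{-6}.\qquad∎$$

## Appendix C. Proof of Theorem 3

Write $\mathcal E_t$ for the term of $\mathcal E_r(\hat\pi;x_0)$ at time $t$. Note that $r\le\Pi^{-5/2}$.

**Uniform error in a tube.** Let $t\ge1$ and $x=x_t^*+y$ with $|y|\le r/n$. The ball of radius $r$ around $x$ lies in the sampling ball of radius $(1+1/n)r$ around $x_t^*$. The ratio of their volumes is $(1+1/n)^n<3$. By Jensen's inequality,
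$$\big|\mathbb E\,(\hat\pi_t-\pi_t^*)(x+rU)\big|\le\sqrt{3\mathcal E_t}.\tag{13}$$
Averaging preserves affine functions, so (R2) gives
$$\big|\mathbb E\,\pi_t^*(x+rU)-\pi_t^*(x)\big|\le5\Pi r^2 .$$
Hence
$$|\bar\pi_t(x)-\pi_t^*(x)|\le\omega_t:=\sqrt{3\mathcal E_t}+5\Pi r^2 .\tag{14}$$
This also holds for $t=0$ and $x=x_0$. Since $50T\le\Pi$ and $\varepsilon\le\Pi^{-7}$,
$$\sum_t\omega_t^2\le6\varepsilon+50T\Pi^6\varepsilon^2\le7\varepsilon .\tag{15}$$

**The learner stays in the tube.** Let $(x_t,u_t)$ be the path of $\bar\pi$ from $x_0$. Suppose that $|x_j-x_j^*|\le r/n$ for all $j\le t$. By (14) and (R2), $|u_t-u_t^*|\le\omega_t+2\Pi r$. For large $C_0$, this gives $|z_t-z_t^*|\le1$. Thus $|z_t|\le2R$ and $|x_{t+1}|\le R_0+1$.

Consider the path that follows $\bar\pi$ through stage $t$ and is optimal afterwards. Apply Lemma 1(c) to the solver's path from each $(j,x_j)$ with $j\le t$. By (14) and (15), the excess cost of this path is
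$$\sum_{j\le t}\Big[L_j^\xi(x_j,u_j)+V_{j+1}(x_{j+1})-V_j(x_j)\Big]\le C\sum_{j\le t}\omega_j^2\le C\varepsilon .\tag{16}$$
Since $n\le1/\gamma$, we have $\Pi\ge Cn^2$ for large $C_0$. Then (R1) gives
$$|x_{t+1}-x_{t+1}^*|^2\le C\Pi\varepsilon\le\Pi^2\varepsilon/n^2=(r/n)^2 .$$
This closes the induction. At $t=T-1$, (16) is the bound $\operatorname{gap}(\bar\pi;x_0)\le C\varepsilon$.

**Without averaging.** A function with second derivative bounded by $\Pi^4$ differs from its average over a ball of radius $r$ by at most $\Pi^4r^2/2$. Apply this to $\hat\pi_t$ in (14), or to $\hat\pi_t-\pi_t^*$ in (13). In both cases (14) holds for $\hat\pi$ with $\omega_t=\sqrt{3\mathcal E_t}+6\Pi^4r^2$. For $\varepsilon\le\Pi^{-13}$,
$$\sum_t\omega_t^2\le6\varepsilon+72T\Pi^{12}\varepsilon^2\le7\varepsilon,$$
and the same induction applies. ∎

## References

[1] X. Zhang, J. Long, W. Hu, W. E, J. Han. Progressive optimal path sampling for closed-loop optimal control design with deep neural networks. *J. Mach. Learn.* 4(4):223–263, 2025. arXiv:2209.04078.

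[2] T. Nakamura-Zimmerer, Q. Gong, W. Kang. Adaptive deep learning for high-dimensional Hamilton–Jacobi–Bellman equations. *SIAM J. Sci. Comput.* 43, 2021.

[3] M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.

[4] D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022.

[5] T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.

[6] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[7] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

[8] W. Hu, Y. Zhao, W. E, J. Han, J. Long. Learning free terminal time optimal closed-loop control of manipulators. arXiv:2311.17749.

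[9] S. Levine, V. Koltun. Guided policy search. *ICML*, 2013.

[10] M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg. DART: noise injection for robust imitation learning. *CoRL*, 2017.

[11] M. Gómez-Aedo, B. Azmi, Y. Huang, D. Kalise, K. Kunisch. Hessian-augmented supervised learning for Hamilton–Jacobi–Bellman PDEs. arXiv:2606.23827.

[12] E. Trélat, E. Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. *J. Differential Equations* 258:81–114, 2015.

[13] W. E, K. Khanin, A. Mazel, Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. *Ann. of Math.* 151, 2000.

[14] K. Khanin, K. Zhang. Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton–Jacobi equations. arXiv:1201.3381.

[15] R. Iturriaga, K. Khanin, K. Zhang. Exponential convergence of solutions for random Hamilton–Jacobi equations. arXiv:1703.10218.

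[16] Y. Bakhtin. Hyperbolicity of one-sided minimizers for the noncompact Burgers equation with random kick forcing. arXiv:2612.31322.

[17] M. Crandall, H. Ishii, P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

[18] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.

[19] M. Aizenman, S. Warzel. *Random Operators*. American Mathematical Society, 2015.

[20] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.
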